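# Three Axioms Rule Out a Polynomial-Time Alternative to SHAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact SHAP uses $2^n$ coalition values for $n$ features, and one may hope that weaker axioms admit a cheap replacement. We prove that every attribution rule satisfying efficiency, anonymity and the null-player property needs $2^{n/2-o(n)}$ evaluations. The rule may be nonlinear, and its algorithm may be adaptive and randomized. With $o(n/\log n)$ batches of evaluations, the bound becomes $2^{n-o(n)}$, matching exact SHAP. The obstacle persists with full access to the model: a polynomial-time algorithm for any such rule on circuits would solve graph isomorphism and code equivalence in randomized polynomial time. In contrast, when anonymity is weakened to equal treatment, we construct a continuous polynomial-time rule on all games. These results determine which combinations of seven classical axioms can be met at polynomial cost.

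## 1 Introduction

An additive feature attribution (AFA) explains a prediction by dividing its deviation from a baseline among the input features. The best-known example is SHAP [10], which treats the features as players and computes their Shapley value [13]. Shapley's axioms amount to four requirements. The attributions add up (efficiency), an ignored feature gets zero (null player), the order in which features are listed is irrelevant (anonymity), and the rule is additive in the model. The one rule that meets all four has exponential cost.

It is natural to ask whether giving up additivity buys a polynomial-time rule. Nonlinear rules are of independent interest [8], and Hiraki, Ishihara, Kongo and Shino [6] recently proposed one for exactly this computational purpose. Their rule, ESENSC, is efficient and anonymous, gives zero to null players, and reads only $2n+2$ coalitions. However, it is discontinuous and is undefined on some games.

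We show that no rule of subexponential cost satisfies these three axioms on all games, or even on monotone binary classifiers. Additivity is therefore not the source of the exponential cost. The failure is also large. For every deterministic polynomial-cost rule with efficiency and the null-player property, there is a single model on which reordering the features moves the entire attribution among linearly many disjoint groups.

Evaluation bounds do not cover algorithms that inspect the model. For these we show that every rule with the three axioms can be used to compute canonical forms of graphs, of linear codes, and of objects under any efficiently computable action of a symmetric group.

On the positive side, the symmetry axiom has a second standard form, equal treatment, which asks only that interchangeable features receive equal attributions. Either form characterizes the Shapley value. Without additivity they differ exponentially in cost: we give a rule with efficiency, the null-player property and equal treatment that uses $O(n^4)$ evaluations.

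The closest earlier impossibility is Remark 1 of [6]. It excludes rules on all games that satisfy four axioms and depend on a fixed family of at most $2n+2$ coalitions. The other lower bounds we know concern a prescribed value. They include #P-hardness of the Shapley value and SHAP [5, 16], bounds for approximating power indices [2], and the bounds of Uribarri and Matakos [14] for exact Shapley values at bounded interaction order. Our bounds hold for every rule with the three axioms, however far it is from SHAP. They rest on a link to the query complexity of functions with transitive symmetry [4, 12].

The paper thus has three contributions. The first is an unconditional exponential lower bound, with the optimal exponent for batched algorithms. The second is a hardness theorem for all such rules under white-box access. The third is a polynomial-time rule with equal treatment, which completes a classification of the tractable axiom systems.

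Section 2 fixes the setting. Section 3 states the lower bounds, Section 4 constructs the new rule, and Section 5 gives the classification. Section 6 concludes. Proofs are in the appendices.

## 2 XAI–TU Games, Axioms and Cost

Let $N=\{1,\dots,n\}$. A game is a function $v:2^N\to\mathbb R$. In the XAI–TU game of [6], $v(S)=\mathbb E[f(x_S,X_{N\setminus S})]$ is the mean prediction when the features in $S$ are fixed at the observation $x$. Every game arises in this way: take binary features, $x=(1,\dots,1)$ and the single background point $0$, so that $v(S)=f(\mathbf 1_S)$.

A game is *binary* if its values lie in $\{0,1\}$, with $v(\emptyset)=0$ and $v(N)=1$. It is *simple* if it is also monotone. We write $i$ for $\{i\}$. For a permutation $\pi$ of $N$, define the game $\pi v$ by $(\pi v)(\pi S)=v(S)$.

A *rule* $\psi$ assigns a vector $\psi(v)\in\mathbb R^N$ to each game in its domain. We use the following axioms.

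- **Efficiency.** $\sum_i\psi_i(v)=v(N)-v(\emptyset)$.
- **Null-player property.** If $v(S\cup i)=v(S)$ for all $S$, then $\psi_i(v)=0$.
- **Anonymity.** $\psi_{\pi(i)}(\pi v)=\psi_i(v)$ for all $\pi$ and $i$.
- **Equal treatment.** If $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$, then $\psi_i(v)=\psi_j(v)$.

We call the first three *the three axioms*. Anonymity implies equal treatment.

An algorithm *computes $\psi$ with $q$ evaluations in $r$ rounds* if it requests at most $q$ coalition values in at most $r$ batches and, on every game in the domain, returns $\psi(v)$ with probability at least $2/3$. Each batch may depend on earlier answers and on random coins. All other computation is free. Taking $r=q$ allows full adaptivity.

A sampling estimator [9, 11] is not itself a rule, because its output changes from run to run. It becomes a deterministically computed rule when its seed is fixed.

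## 3 Impossibility Results

### 3.1 Black-box access

Let $n\ge3$ and $k=\lfloor (n-1)/2\rfloor$. Let $\mathcal X$ be the family of $k$-subsets of $N\setminus n$, and put
$$M=|\mathcal X|=\binom{n-1}{k}=\Theta(2^n/\sqrt n).$$

**Theorem 1.** *Suppose that $\psi$ satisfies the three axioms on simple games and is computed with $q$ evaluations in $r$ rounds. Then*
$$\text{(i)}\quad q\ge\frac{\sqrt M}{6},\qquad\qquad\text{(ii)}\quad q\ge\frac{M}{3\,(96n)^{2r-2}}.$$
*Both bounds hold even if the algorithm only decides whether $\psi_n(v)=0$.*

For a constant number of rounds, every such rule therefore costs as much as exact SHAP up to a polynomial factor. For $r=o(n/\log n)$, it costs $2^{n-o(n)}$.

Appendix A proves the theorem. The axioms enter only through the next lemma. For $H\subseteq\mathcal X$, let $v_H$ be the simple game with
$$v_H(S)=1\iff |S|>k\ \text{ or }\ S\in H.$$
Call a function $F:2^{\mathcal X}\to\{0,1\}$ *invariant* if $F(\pi H)=F(H)$ for every permutation $\pi$ of $N\setminus n$.

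**Lemma 1.** *Let $\psi$ satisfy the three axioms on simple games. Set $F(H)=1$ if $\psi_n(v_H)=0$, and $F(H)=0$ otherwise. Then $F$ is invariant, $F(\emptyset)=0$ and $F(\mathcal X)=1$.*

ESENSC avoids Theorem 1 through its domain $\mathbb V$. This consists of the games in which some $i$ has $v(i)\ne v(\emptyset)$ or $v(N)\ne v(N\setminus i)$. The restriction comes at a price for every cheap rule.

**Corollary 1.** *Let $\psi$ satisfy the three axioms on $\mathbb V$ and be computed with fewer than $\sqrt M/6$ evaluations. For every $\eta>0$, there are $w,w'\in\mathbb V$ with $\|w-w'\|_\infty\le\eta$ and $\psi_n(w)-\psi_n(w')>1/n$.*

### 3.2 Dependence on the order of features

A cheap rule that keeps efficiency and the null-player property must depend on the order of the features. The next theorem shows that this dependence can be total.

**Theorem 2.** *Let $\psi$ satisfy efficiency and the null-player property on binary games, and let it be computed deterministically with $q$ evaluations. Let $T_1,\dots,T_J$ be $J\ge2$ disjoint sets of $2h-1$ features each, and suppose that*
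$$(Jq)^2\le\binom{\lceil n/2\rceil-h+1}{h}.$$
*Then there are a binary game $v$, equal to $1$ on at most $Jq+1$ coalitions, and permutations $\pi_1,\dots,\pi_J$ with the following property. Each $\pi_j$ fixes $T_j$ pointwise, and $\psi(\pi_jv)$ sums to $1$ on $T_j$ and vanishes elsewhere.*

Suppose that $q\le n^c$ for a fixed integer $c$. For large $n$, the condition holds with $h=2c+3$ and $J=\lfloor n/(4c+5)\rfloor$. One classifier of polynomial size then has linearly many explanations with disjoint supports, depending only on the column order. This applies, for example, to permutation sampling with any fixed seed. With $J=2$ and $h=\lfloor n/7\rfloor$, the condition holds for all $q\le2^{n/6}$ when $n$ is large. Appendix B gives the proof.

### 3.3 White-box access

Suppose now that the algorithm receives a Boolean circuit for $v$. Such a circuit converts in polynomial time into a ReLU network with the same values on $\{0,1\}^n$, so the next theorem also applies to algorithms that receive network weights. The rule is still a function of the game, and does not depend on which circuit represents it.

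A *polynomial-time action* is a family of actions of the symmetric groups $\mathfrak S_d$ on the sets $\{0,1\}^s$ for which $\sigma\cdot z$ is computable in time polynomial in $d$ and $s$. A *canonical form* is a map $\kappa$ such that $\kappa(z)$ lies in the orbit of $z$ and depends only on that orbit.

**Theorem 3.** *Let $\psi$ satisfy the three axioms on simple games, for every $n$. Suppose that a randomized polynomial-time algorithm, given a circuit for a simple game $v$, decides whether $\psi_n(v)=0$ with error at most $1/3$. Then every polynomial-time action has a canonical form computable in randomized polynomial time. In particular, graph isomorphism and permutation code equivalence are in* BPP.

For graphs, $z$ is an adjacency matrix. For codes, $z$ is a generator matrix in reduced row echelon form, and $\sigma$ permutes the columns and reduces again. No polynomial-time algorithm is known for either problem, and the hardness of code equivalence underlies proposed post-quantum signatures [1].

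The proof, in Appendix C, looks at the value of $F$ on one particular family. One value lets us extract canonical forms by bisection. The other lets us solve circuit satisfiability. The second case builds on an idea of Impagliazzo, Kabanets, Kolokolova, McKenzie and Romani [7], who obtain satisfiability algorithms from sensitive properties of circuits. Here symmetry supplies the sensitivity, and a random tree code lets a small circuit exploit it.

## 4 A Polynomial-Time Rule with Equal Treatment

ESENSC starts from the scores
$$b_j(v)=\tfrac12\bigl(v(j)-v(\emptyset)+v(N)-v(N\setminus j)\bigr)$$
and shares the residual equally among selected players [6]. We keep the idea of an equal shift, but stop each player at bounds computed from shortest paths.

Add a symbol $0$ to $N$. For distinct $i,j\in N$, an *$(i,j)$-move* replaces a member $i$ of a coalition by a nonmember $j$. A $(0,j)$-move adds $j$, and an $(i,0)$-move deletes $i$.

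Put $C_j=\{1,\dots,j\}$ and $C_0=\emptyset$. Let $\mathcal F_0$ consist of the $O(n^4)$ coalitions within Hamming distance $3$ of some $C_j$, and fix a family $\mathcal F\supseteq\mathcal F_0$. Give each arc of the complete directed graph on $N\cup0$ the length
$$c(i,j)=\max\{v(S')-v(S):\ S,S'\in\mathcal F,\ S\to S'\text{ is an }(i,j)\text{-move}\}.$$
There are no negative cycles, as Appendix D shows. Let $D(i,j)$ be the shortest-path distance, with $D(i,i)=0$.

Let $y\in\mathbb R^N$ be a vector of preliminary scores that depends linearly on the values of $v$ on $\mathcal F$. Define
$$L_j=-D(j,0),\qquad U_j=D(0,j),\qquad z_j=\min_{i\in N}\{y_i+D(i,j)\},$$
and
$$\psi^*_j(v)=\min\bigl\{U_j,\ \max\{L_j,\ z_j+t\}\bigr\},\tag{1}$$
where $t\in\mathbb R$ is chosen to satisfy efficiency.

**Theorem 4.** *The rule $\psi^*$ is well defined on all games. It is computed in one round, with $|\mathcal F|$ evaluations and $\mathrm{poly}(n,|\mathcal F|)$ arithmetic operations. It has the following properties.*

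- *It is efficient and Lipschitz continuous.*
- *Each $\psi_j^*(v)$ lies between the smallest and largest marginal contributions of $j$. Hence null players receive zero, and attributions in monotone games are nonnegative.*
- *If $v(S\cup i)\ge v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$, then $\psi^*_i(v)\ge\psi^*_j(v)$. Hence equal treatment holds.*

*Moreover:*

*(a) With $\mathcal F=\mathcal F_0$ and $y=b(v)$, the rule equals SHAP on games with no interactions of order above two.*

*(b) For $\varepsilon,\delta\in(0,1)$, there is a random choice of $\mathcal F$ and $y$, with $|\mathcal F|=\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$, such that each game with values in $[0,1]$ satisfies $\|\psi^*(v)-\psi^{\mathrm{SHAP}}(v)\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

In part (b), the three listed properties hold exactly for every seed and every game.

## 5 Classification of Axiom Systems

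We add three classical axioms to the four of Section 2.

- **Additivity.** $\psi(v+w)=\psi(v)+\psi(w)$.
- **Marginality.** If $i$ has the same marginal contributions in $v$ and $w$, then $\psi_i(v)=\psi_i(w)$.
- **Continuity.** $\psi$ is continuous in $v$.

**Theorem 5.** *A subset of these seven axioms is satisfied on all games by some deterministic polynomial-time rule if and only if it contains none of the following sets:*

1. *efficiency, the null-player property and anonymity;*
2. *efficiency, the null-player property, equal treatment and additivity;*
3. *efficiency and marginality, together with anonymity or equal treatment.*

*If it contains one of them, every deterministic algorithm for such a rule needs $2^{\Omega(n)}$ evaluations.*

Sets 2 and 3 are costly for a known reason: they force the Shapley value [13, 17]. Set 1 leaves a large class of rules, and Theorem 1 shows that all of them are costly. Theorem 4 shows that there is no further obstruction. Appendix E gives the proof, which also shows that each axiom in Theorem 1 is needed.

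## 6 Conclusion

No polynomial number of model evaluations supports an attribution rule that always adds up, ignores unused features and is independent of feature order. With white-box access, such a rule is at least as hard as graph and code canonization. Weakening anonymity to equal treatment restores polynomial time, and is compatible with accurate estimation of SHAP.

The lower bounds are worst-case statements about functions of the coalition values. They do not apply to restricted model classes such as decision trees given explicitly, or to gradient methods that use the model between the coalition inputs.

Two questions remain open. For fully sequential algorithms, the optimal cost lies between $2^{n/2-o(n)}$ and $2^n$. For circuits, we do not know whether every rule with the three axioms is NP-hard.

## Appendix

### A. Proofs of Lemma 1, Theorem 1 and Corollary 1

**Proof of Lemma 1.** If $\pi$ fixes $n$, then $\pi v_H=v_{\pi H}$, so anonymity makes $F$ invariant. The game $v_\emptyset$ is fixed by every permutation, so anonymity and efficiency give $\psi_n(v_\emptyset)=1/n$. Finally, $v_{\mathcal X}(S)=1$ exactly when $|S\setminus n|\ge k$. Thus $n$ is null in $v_{\mathcal X}$ and receives zero. ∎

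**Proof of Theorem 1.** View $H$ as a string of $M$ bits. Each value $v_H(S)$ is either a known constant or one bit of $H$. It suffices to prove both bounds for any algorithm that computes an invariant $F$ with $F(\emptyset)=0$ and $F(\mathcal X)=1$. Note that $q\ge1$.

Apply a uniformly random permutation of $N\setminus n$ to $H$ before running the algorithm. By invariance, it still computes $F$. Let $\mu_\theta$ be the law under which the bits are independent with mean $\theta$. The permutations act transitively on $\mathcal X$ and preserve $\mu_\theta$. Hence, for $H\sim\mu_\theta$,
$$\text{each fixed bit is read with probability at most }q/M.\tag{2}$$

*Part (i).* We use the collision argument of [4, Theorem 2]. By continuity, choose $\theta$ with $\mu_\theta(F=1)=1/2$. Let $a(H)$ be the probability of output $1$. It is at most $1/3$ with probability $1/2$ and at least $2/3$ otherwise. Thus $\operatorname{Var}(a)\ge1/36$.

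Run two independent copies on independent inputs $H,H'\sim\mu_\theta$. By (2), they read a common bit with probability at most $q^2/M$. Let $H''$ agree with $H$ on the bits read by the first copy, and with $H'$ elsewhere. Then $H''$ has law $\mu_\theta$ and is independent of the coins. If no common bit is read, both copies give the same outputs on $H''$ as before. Therefore
$$\mathbb E[a^2]\le(\mathbb E a)^2+q^2/M,$$
which proves (i).

*Part (ii).* We need two claims about a product measure $\mu$ on $\{0,1\}^{\mathcal X}$. The first is a standard consequence of Shearer's inequality. We write $\mathrm{KL}$ for relative entropy.

**Claim 1.** *Suppose that a one-round algorithm reads each bit with probability at most $\eta$ and outputs $g\in\{0,1\}$. For every law $\nu$ of the input,*
$$\mathbb E_\nu g\le2\,\mathbb E_\mu g+\eta\,\mathrm{KL}(\nu\|\mu).$$

**Proof of Claim 1.** Order the bits, and expand $\mathrm{KL}(\nu\|\mu)=\sum_e\Delta_e$ by the chain rule. For a fixed set $U$, the marginals satisfy $\mathrm{KL}(\nu_U\|\mu_U)\le\sum_{e\in U}\Delta_e$. Indeed, by convexity, conditioning on fewer earlier bits can only decrease each term.

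Fix the coins, and let $U$ be the set read. The variational inequality for relative entropy gives
$$\mathbb E_\nu g\le\mathrm{KL}(\nu_U\|\mu_U)+\ln\mathbb E_\mu e^g\le\sum_{e\in U}\Delta_e+2\,\mathbb E_\mu g.$$
Averaging over the coins proves the claim. ∎

A *test* is a randomized algorithm that accepts or rejects. It is *$\delta$-light* if, for $H\sim\mu$, it accepts with probability at most $\delta$ and reads each fixed bit with probability at most $\delta$. Put
$$K=6n,\qquad A=(16K)^2,\qquad\gamma_j=16^j2^{-K}.$$
For $j\le n$, we have $\gamma_j\le M^{-2}$. In the next proof, as in [3], a tail bound is applied to the probabilities of reading individual bits.

**Claim 2.** *Let $0\le j\le n$ and $\delta\ge1/M$. If $p(H)$ is the acceptance probability of a $\delta$-light $j$-round test, then $\mu(p>A^j\delta)\le\gamma_j$.*

**Proof of Claim 2.** For $j=0$, the function $p$ is a constant at most $\delta$. Assume the claim for some $j<n$, and consider $j+1$ rounds. Set
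$$P=8K^2,\qquad \delta_*=\frac1{16PA^j},$$
so that $A^{j+1}\delta_*=2$. If $\delta>\delta_*$, there is nothing to prove. We may therefore assume $1/M\le\delta\le\delta_*$.

The OR of $T=\lfloor\delta_*/\delta\rfloor$ parallel copies is $\delta_*$-light. It accepts with probability at least $1/2$ whenever $p\ge1/T$, and $1/T\le2\delta/\delta_*=A^{j+1}\delta$. It is thus enough to show, for a $\delta_*$-light $(j+1)$-round test, that $B=\{p\ge1/2\}$ has $\mu(B)\le\gamma_{j+1}$.

Suppose otherwise, and let $\nu=\mu(\cdot\mid B)$. Then $\mathrm{KL}(\nu\|\mu)=\ln(1/\mu(B))\le K$. Run $P$ independent copies on the same input for $j$ rounds. Let the history $\omega$ consist of all their coins and the answers received. Call $\omega$ *crowded* if at least $K$ copies request the same bit in round $j+1$.

For each bit $e$, checking whether one copy requests $e$ in round $j+1$ is a $\delta_*$-light $j$-round test. By induction, outside a set of inputs of measure at most $M\gamma_j\le1/M$, all these request probabilities are at most $A^j\delta_*=1/(16P)$. On such inputs, crowding has probability at most
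$$M\binom PK(16P)^{-K}\le M16^{-K}\le1/M.$$
Under $\mu$, crowding therefore has probability at most $2/M\le2\delta_*$.

Choose one copy uniformly, finish its run, and let $g$ indicate acceptance. Put $G(\omega)=1$ if $\omega$ is crowded, and $G(\omega)=\mathbb E_\mu[g\mid\omega]$ otherwise. Then $\mathbb E_\mu G\le3\delta_*$, so accepting with probability $G(\omega)$ is a $(P\delta_*)$-light $j$-round test. By induction, its acceptance probability is at most $A^jP\delta_*=1/16$ outside a set of $\mu$-measure at most $\gamma_j$. That set has $\nu$-measure at most $\gamma_j/\gamma_{j+1}=1/16$. Hence $\mathbb E_\nu G\le1/8$.

Given $\omega$, the conditional law $\mu_\omega$ is a product measure. If $\omega$ is not crowded, the chosen copy requests each bit in its last round with probability at most $K/P$. Claim 1 gives
$$\mathbb E_\nu[g\mid\omega]\le2G(\omega)+\frac KP\,\mathrm{KL}(\nu_\omega\|\mu_\omega).$$
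This also holds trivially for crowded histories. By the chain rule, the last relative entropy has $\nu$-mean at most $K$. Consequently
$$\frac12\le\mathbb E_\nu g\le\frac14+\frac{K^2}P=\frac38,$$
a contradiction. ∎

We now finish part (ii). For $r>n+1$ it follows from $q\ge1$, so assume $r\le n+1$. Let $B_e$ be the set of inputs on which flipping bit $e$ changes $F$. We have
$$\frac{d}{d\theta}\mu_\theta(F=1)=\sum_e\mathbb E_{\mu_\theta}\bigl[F(H\cup\{e\})-F(H\setminus\{e\})\bigr]\le\sum_e\mu_\theta(B_e).$$
By the mean value theorem, the derivative equals $1$ at some $\theta$. For this $\theta$, some $e$ has $\mu_\theta(B_e)\ge1/M>\gamma_{r-1}$.

On each $H\in B_e$, the algorithm reads $e$ with probability at least $1/3$. This is because flipping $e$ changes the probability of output $1$ by at least $1/3$. Whether $e$ is read is known after $r-1$ rounds, and by (2) this is a $(q/M)$-light test. Claim 2 forces $A^{r-1}q/M\ge1/3$. Since $A=(96n)^2$, this is (ii). ∎

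**Proof of Corollary 1.** Put $w_H(S)=v_H(S)+\eta|S|$. Every $w_H$ lies in $\mathbb V$. The indicator $F'(H)$ of the event $\psi_n(w_H)\ne\eta+1/n$ is invariant, and $F'(\emptyset)=0$ by anonymity and efficiency. It is computed with fewer than $\sqrt M/6$ queries, so the proof of Theorem 1(i) gives $F'(\mathcal X)=0$.

Take $w=w_{\mathcal X}$ and $w'(S)=w(S)-\eta\mathbf 1[n\in S]$. Then $w'\in\mathbb V$, and $n$ is null in $w'$. Thus $\psi_n(w)=\eta+1/n$ and $\psi_n(w')=0$. ∎

### B. Proof of Theorem 2

We adapt the standard argument that randomly permuted small certificates do not conflict. Write $\Lambda$ for the binomial coefficient in the theorem.

Let $u_j(S)=\mathbf 1[|S\cap T_j|\ge h]$. By efficiency and the null-player property, $\psi(u_j)$ sums to $1$ on $T_j$ and vanishes elsewhere. Let $Q_j$ be the family of coalitions that the algorithm evaluates on $u_j$.

Choose the $\pi_j$ independently, each uniform among the permutations fixing $T_j$ pointwise. Put $a_j(S)=\Pr[\pi_jS\in Q_j]$. Then $\sum_Sa_j(S)\le q$. Also, $a_j(S)$ is at most $q$ divided by the size of the orbit of $S$ under these permutations.

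Suppose that $u_i(S)=1$ and $u_j(S)=0$. Then $|S\cap T_i|\ge h$ and $|T_j\setminus S|\ge h$. Put $R=N\setminus(T_i\cup T_j)$ and $\rho=\lceil|R|/2\rceil$, so that $\Lambda=\binom{\rho+h}{h}$. There are two cases.

- If $|S\cap R|\ge\rho$, then $N\setminus T_i$ contains at least $\rho$ members and $h$ nonmembers of $S$. Hence $a_i(S)\le q/\Lambda$.
- Otherwise $|R\setminus S|\ge\rho$. Then $N\setminus T_j$ contains at least $h$ members and $\rho$ nonmembers of $S$. Hence $a_j(S)\le q/\Lambda$.

In both cases, $a_i(S)a_j(S)\le(q/\Lambda)(a_i(S)+a_j(S))$. Call $S$ a *conflict* for $\{i,j\}$ if $\pi_iS\in Q_i$, $\pi_jS\in Q_j$ and $u_i(S)\ne u_j(S)$. The expected total number of conflicts is at most
$$\binom J2\frac{2q^2}{\Lambda}<1.$$

Fix permutations with no conflict. Define $v(S)=u_j(S)$ whenever $\pi_jS\in Q_j$, set $v(N)=1$, and let $v$ be zero elsewhere. This is a well-defined binary game with at most $Jq+1$ ones. Since $\pi_ju_j=u_j$, the games $\pi_jv$ and $u_j$ agree on $Q_j$. The algorithm runs identically on them, so $\psi(\pi_jv)=\psi(u_j)$. ∎

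### C. Proof of Theorem 3

Fix a polynomial-time action and an input $z\in\{0,1\}^s$, with $d\ge2$. Identify strings with integers in $[0,2^s)$. Put
$$\ell=d\lceil\log_2d\rceil,\qquad m=128d\ell,\qquad n=m+1.$$
Then $\mathcal X$ consists of the subsets of $[m]=\{1,\dots,m\}$ of size $m/2$.

Let $F$ be as in Lemma 1. A circuit for membership in $H$ yields a circuit for $v_H$. By hypothesis, we can therefore evaluate $F(H)$ in randomized polynomial time. Repetition makes all evaluations below correct with high probability.

A *layout* is an injection $\lambda:[d]\times[32\ell]\to[m]$. It uses exactly $m/4$ players. It turns each $S\in\mathcal X$ into the binary matrix with entries $\mathbf 1[\lambda(a,c)\in S]$. Let $E(\lambda)$ be the family of $S\in\mathcal X$ whose matrix has two equal rows.

Any two layouts differ by a permutation of $[m]$. By invariance, $F(\mathcal X\setminus E(\lambda))$ is therefore the same for all layouts. It depends only on $\psi$ and $d$, and one evaluation determines it.

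**Case (i): $F(\mathcal X\setminus E(\lambda))=1$.** Fix a layout $\lambda$. Let $\tau\in\mathfrak S_d$ act on players by $\lambda(a,c)\mapsto\lambda(\tau(a),c)$, fixing all other players. This action preserves $E(\lambda)$.

For $S\notin E(\lambda)$, let $\sigma_S\in\mathfrak S_d$ send $a$ to the lexicographic rank of row $a$. Row $\tau(a)$ of $\tau S$ equals row $a$ of $S$, so $\sigma_{\tau S}=\sigma_S\tau^{-1}$. For $0\le t\le2^s$, define
$$H_{z,t}=\{S\in\mathcal X\setminus E(\lambda):\ \sigma_S\cdot z<t\}.$$
Membership is decidable in polynomial time. Moreover, $H_{\tau\cdot z,t}=\tau H_{z,t}$. Thus the sequence $t\mapsto F(H_{z,t})$ depends only on the orbit of $z$.

The sequence starts at $F(\emptyset)=0$ and ends at $F(\mathcal X\setminus E(\lambda))=1$. Bisect, always keeping value $0$ at the left endpoint and $1$ at the right endpoint. No monotonicity is needed. After $s$ steps we obtain $t$ with
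$$F(H_{z,t})=0,\qquad F(H_{z,t+1})=1.$$
The two families differ, so $t=\sigma_S\cdot z$ for some $S$. Hence $t$ lies in the orbit of $z$ and depends only on that orbit. Set $\kappa(z)=t$.

**Case (ii): $F(\mathcal X\setminus E(\lambda))=0$.** We first construct exponentially many layouts that can be searched efficiently.

**Claim 3.** *In randomized time polynomial in $d$, one can construct a succinctly described family of layouts $(\lambda_w)_{w\in\{0,1\}^\ell}$ and a circuit that maps each $S\in\mathcal X$ to a list $W(S)\subseteq\{0,1\}^\ell$. With probability at least $1-4d^28^{-m}$,*
$$W(S)=\{w:S\in E(\lambda_w)\}\quad\text{for all }S\in\mathcal X.\tag{3}$$

**Proof of Claim 3.** Let $g=\ell+1+\lceil\log_2m\rceil$. For each nonempty binary string $u$ of length at most $\ell$ and each $i\le32d$, take a uniform integer $\xi(u,i)\in[0,2^g)$. Make these integers $(32dm)$-wise independent by evaluating a random polynomial of degree less than $32dm$ over $\mathbb F_{2^g}$ at distinct points. There are enough points, and the description has polynomial size.

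Build $\lambda_w$ in $\ell$ stages. Stage $j$ fills the next $32$ columns, one column after another. If $m'$ players are still unused, the $i$-th cell of this stage receives the unused player of rank
$$\xi(w_1\cdots w_j,\,i)\bmod m',$$
counting ranks from $0$. The first $32j$ columns depend only on the prefix $w_1\cdots w_j$. For a uniform $\xi$, each unused player is chosen with probability at least $1/m'-2^{-g}\ge1/(2m)$.

Fix $S\in\mathcal X$ and rows $a\ne a'$. Call a prefix *alive* if rows $a$ and $a'$ of the matrix of $S$ agree in all columns defined by that prefix. The alive prefixes form a rooted subtree of the binary tree.

Consider a fixed rooted subtree with $m$ nonroot nodes. Its $32dm$ random integers are independent. Reveal them with parents before children. When any cell is filled, at least $m/4$ unused players lie in $S$ and at least $m/4$ lie outside $S$. So, whatever has been revealed, the later of the cells $(a,c)$ and $(a',c)$ makes the rows differ with probability at least $1/8$. Each node therefore keeps the rows equal with conditional probability at most $(7/8)^{32}<1/64$. The whole subtree is alive with probability at most $64^{-m}$.

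The number of such subtrees is a Catalan number, at most $4^{m+1}$. Take a union bound over subtrees, coalitions and row pairs. Except with probability
$$4^{m+1}\cdot2^m\cdot d^2\cdot64^{-m}=4d^28^{-m},$$
every $S$ and every row pair has fewer than $m$ alive nonempty prefixes.

On input $S$, the circuit searches the alive subtree for each row pair, stopping if it finds $m$ nonroot nodes. It lists the alive strings of length $\ell$ that it has found. This takes polynomial time, and (3) holds on the event above. ∎

Given a circuit $\varphi$ with $\ell$ inputs, define
$$H_\varphi=\{S\in\mathcal X:\ \text{no }w\in W(S)\text{ satisfies }\varphi\}.$$
This family has a polynomial-size membership circuit. If $\varphi$ is unsatisfiable, then $H_\varphi=\mathcal X$ and $F(H_\varphi)=1$. If $\varphi$ has exactly one satisfying assignment $w$ and (3) holds, then $H_\varphi=\mathcal X\setminus E(\lambda_w)$ and $F(H_\varphi)=0$.

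We now use the Valiant–Vazirani theorem [15]. It states that conjoining a suitable random system of affine equations over $\mathbb F_2$ to a satisfiable circuit with $\ell$ inputs leaves exactly one solution with probability $\Omega(1/\ell)$. An unsatisfiable circuit remains unsatisfiable. By repetition, we can decide satisfiability of circuits with $\ell$ inputs in randomized polynomial time.

A permutation in $\mathfrak S_d$ can be encoded in $\ell$ bits. We can therefore decide whether some $\sigma$ has $\sigma\cdot z<t$. Bisection over $t$ finds the least element of the orbit, which we take as $\kappa(z)$. ∎

### D. Proof of Theorem 4

Put $b_0=0$. For distinct $i,j\in N\cup0$, the difference $b_j-b_i$ is the average change of $v$ over the two $(i,j)$-moves
$$\{i\}\to\{j\},\qquad N\setminus j\to N\setminus i,$$
where $\{0\}$ means $\emptyset$. Both moves lie in $\mathcal F_0$, so $b_j-b_i\le c(i,j)$. Summing along cycles and paths shows that there are no negative cycles and that
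$$b_j-b_i\le D(i,j).\tag{4}$$

The main step is to show that the bounds in (1) leave room for efficiency.

**Claim 4.** *For every $j\in N$, we have $L_j\le v(C_j)-v(C_{j-1})\le U_j$.*

**Proof of Claim 4.** Take a simple path from $0$ to $j$. Let $o_1,\dots,o_e$ be its nodes in $C_{j-1}$, in path order, and put $o_0=0$ and $o_{e+1}=j$. These nodes cut the path into segments whose interior nodes lie outside $C_j$.

Start from $C_{j-1}=C_j\setminus j$. Process the segments from last to first, and within each segment perform the moves of its arcs in forward order. Before the segment from $o_u$ to $o_{u+1}$, the coalition is $C_j\setminus o_{u+1}$. At an interior node $i$, it is $(C_j\setminus\{o_u,o_{u+1}\})\cup i$. After the segment, it is $C_j\setminus o_u$.

All moves are therefore legal, all coalitions lie in $\mathcal F_0$, and the process ends at $C_j$. Each arc is used once, so $v(C_j)-v(C_{j-1})$ is at most the length of the path. A shortest path gives the upper bound.

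For the lower bound, take a shortest simple path from $j$ to $0$. Apply the construction to its reversal, and then run the moves backwards. This gives $v(C_{j-1})-v(C_j)\le D(j,0)$. ∎

*Efficiency and computation.* Each coordinate of (1) is continuous and nondecreasing in $t$. Their sum ranges from $\sum_jL_j$ to $\sum_jU_j$. By Claim 4, this interval contains $v(N)-v(\emptyset)$, so a suitable $t$ exists. By monotonicity, all suitable $t$ give the same vector. Computing it requires shortest paths and a search among $2n$ breakpoints.

*Continuity.* The quantities $c,D,L,U,z$ are Lipschitz functions of $v$. So is (1) for fixed $t$, uniformly in $t$. After a perturbation of $v$, restoring efficiency moves all coordinates in the same direction, by a total equal to the efficiency gap. Hence $\psi^*$ is Lipschitz.

*Bounds and order.* By (1),
$$-c(j,0)\le L_j\le\psi^*_j\le U_j\le c(0,j).$$
The two outer terms are marginal contributions of $j$, which proves the second listed property.

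Call $p\in\mathbb R^N$ *compatible* if $p_j-p_i\le D(i,j)$ for all $i,j\in N$. The triangle inequality shows that $L$, $U$ and $z$ are compatible. Compatibility is preserved by adding a constant and by coordinatewise minima and maxima. Thus $\psi^*_j-\psi^*_i\le D(i,j)\le c(i,j)$. Under the hypothesis of the third listed property, $c(i,j)\le0$, as required.

*Part (a).* If $y=b(v)$, then (4) gives $z=b$ and $L\le b\le U$. On games with no interactions of order above two, $b$ equals SHAP [6, Appendix B] and is therefore efficient. Taking $t=0$ gives $\psi^*=b$.

*Part (b).* Write $\phi=\psi^{\mathrm{SHAP}}(v)$ and $\phi_0=0$. Each difference $\phi_j-\phi_i$ is the expected change of $v$ under a random $(i,j)$-move, as follows. For $(0,j)$, add $j$ to its predecessors in a uniform order of $N$. For $(j,0)$, reverse that move. For two players $i$ and $j$, the Shapley formula gives
$$\phi_j-\phi_i=\sum_{S\subseteq N\setminus\{i,j\}}\frac{|S|!\,(n-|S|-2)!}{(n-1)!}\bigl(v(S\cup j)-v(S\cup i)\bigr).$$
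So let $S$ be the set of predecessors of $i$ in a uniform order of $N\setminus j$, and move from $S\cup i$ to $S\cup j$.

Put $\eta=\varepsilon/(n+1)^2$. For each ordered pair, sample $O(\eta^{-2}\log(2n/\delta))$ independent moves. Let $\mathcal F$ consist of $\mathcal F_0$ and their endpoints, and let $y_j$ be the sample mean for $(0,j)$. By Hoeffding's inequality, with probability at least $1-\delta$, every sample mean is within $\eta$ of its expectation.

On this event, $\phi_j-\phi_i\le c(i,j)+\eta$ for every arc. A simple path has at most $n$ arcs, so $\phi_j-\phi_i\le D(i,j)+n\eta$. It follows that
$$|z_j-\phi_j|\le(n+1)\eta,\qquad L_j\le\phi_j+n\eta,\qquad U_j\ge\phi_j-n\eta.$$
At $t=0$, the vector (1) is thus within $(n+1)\eta$ of $\phi$ in every coordinate. Since $\phi$ is efficient, adjusting $t$ moves each coordinate by at most $n(n+1)\eta$. The total error is at most $(n+1)^2\eta=\varepsilon$. ∎

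### E. Proof of Theorem 5 and necessity of the axioms in Theorem 1

Set 1 requires $2^{\Omega(n)}$ evaluations by Theorem 1. On games with $v(\emptyset)=0$, set 2 characterizes the Shapley value [13], and so does set 3 [17]. The Shapley value is linear and depends on the worth of every nonempty coalition. A deterministic algorithm must therefore read all $2^n-1$ of them.

Conversely, take a subset of the axioms that contains none of the three sets.

- If it omits efficiency, use $\psi_j(v)=v(j)-v(\emptyset)$, which satisfies the other six axioms.
- If it omits both anonymity and equal treatment, use $\psi_j(v)=v(C_j)-v(C_{j-1})$, which satisfies the other five.
- Otherwise it contains efficiency and a symmetry axiom, so it omits marginality. If it also omits the null-player property, use $\psi_j(v)=(v(N)-v(\emptyset))/n$, which satisfies the remaining five.
- In the last case it also contains the null-player property. It then omits anonymity, contains equal treatment, and omits additivity and marginality. The rule of Theorem 4(a) satisfies all its axioms.

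Each of the first three rules uses at most $n+1$ evaluations and violates exactly one of the three axioms. None of those axioms can therefore be dropped from Theorem 1. ∎
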